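# An Elementary Proof of the Error Bound for Constrained Decoding in Generative Retrieval

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative retrieval (GR) answers a query by writing a document identifier token by token, and adapts to a new corpus by masking tokens that lead to no document. Wu et al. [1] showed that masking distorts the step-wise marginal distribution even for a Bayes-optimal model. Their main theorem bounds the KL divergence below by $0.05A/p$, where $A$ is the average Simpson diversity index and $p$ is the rate at which documents enter the corpus. Their argument combines a central limit theorem, exponential concentration bounds, and Pinsker's inequality.

We give a short proof that needs none of these tools. It uses an exact identity, one elementary lemma, and the inequalities of Markov and Chebyshev. It yields the optimal bound $(1-p)A/(2p)$. We also make explicit two conditions omitted from the original statement, namely that $p\le 0.9$ and that the largest branch mass tends to zero, and show that the statement is false without either one.

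## 1 Introduction

A GR system stores its index in a sequence model and retrieves by decoding identifiers [2, 3]. Such a model can be moved to a smaller corpus without retraining, by forbidding invalid tokens. However, a mask records only whether a branch of the identifier tree is empty. It does not record how much relevance the branch has retained.

**The error caused by constraints.** Wu et al. [1] quantify this loss for a randomly sampled corpus. Their Theorem B.3 treats general relevance distributions, and their Theorem B.2 treats the uniform one. This lower bound is our subject.

**The existing argument.** The proof in [1] has five stages:

1. Approximate the retained mass of each branch by a Gaussian.
2. Select the branches lying one standard deviation above their means.
3. Apply exponential concentration to three sums.
4. Subtract two ratios to bound the total variation distance.
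5. Convert the result with Pinsker's inequality.

The fourth stage is delicate. Both ratios have constant order and their difference tends to zero, so estimating each within a factor $1+o(1)$ is not enough.

**Main findings.** The detour through total variation is unnecessary. Up to a negligible normalization term, the KL divergence is already a sum of independent nonnegative terms, one per branch. Each term contributes on average half the variance of the branch's relative mass. After a truncation, first and second moments suffice to add these contributions.

**Contributions.** (i) We prove the general bound from first principles (Lemma A.1 and Theorem A.2). (ii) We recover the uniform bound, including its constant-error case, where no Gaussian approximation holds (Theorem A.3). (iii) We show that the constant is optimal and that the two conditions are needed (Proposition B.1).

## 2 Related work

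**Generative retrieval.** The model and the theorem are due to Wu et al. [1], and theirs is the only earlier proof we know. Recent analyses of GR decoding study how beam search loses good prefixes [4, 5]. We instead study the distribution that the search receives as input.

**Constrained decoding.** Park et al. [6] show that token masking under a grammar differs from conditioning on that grammar. In our setting the constraint is random, which makes it possible to bound the typical size of this difference.

**Divergence of sampled distributions.** Splitting a likelihood-ratio statistic into nearly quadratic cell contributions is classical [7], and the identity in Eq. 3 is standard. Morris [8] treats multinomial statistics with many cells, also assuming that the largest cell probability vanishes. Our cells hold arbitrarily weighted sums rather than counts, and we use none of these results.

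**Stein's method.** The clipped test function in Lemma A.1 comes from Stein's concentration inequality approach to normal approximation; see Ho and Chen [9] and Chen et al. [10, Chapter 3]. We prove the small Bernoulli version that we need. Our observation is that this one inequality, used at a large and at a small threshold, replaces the central limit theorem in this problem.

## 3 Preliminaries

**Relevance distribution.** As in [1], we fix a query and study the first generation step. There are $k$ branches, each with $n$ documents. Document $j$ of branch $i$ has relevance $w_{ij}\ge0$. The branch masses $w_i=\sum_jw_{ij}$ are positive, and we normalize them to sum to one.

**Downstream corpus and constraints.** Let $0<p<1$ and $q=1-p$. Independent $\mathsf{Bernoulli}(p)$ variables $\xi_{ij}$ indicate which documents are retained. A branch is *valid* if it retains a document. Table 1 defines the remaining quantities.

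*Table 1: Glossary.*

| Symbol | Description |
|---|---|
| $S_i=\sum_jw_{ij}\xi_{ij}$, $\ Z=\sum_iS_i$ | retained mass, per branch and in total |
| $P_i=S_i/Z$ | true downstream marginal |
| $Q_i=w_i$ | model marginal before masking |
| $R=\sum_{i\text{ valid}}w_i$ | model mass that survives masking |
| $Q^c_i=w_i\,\mathbb I[i\text{ valid}]/R$ | model marginal after masking |
| $A_i^2=\sum_jw_{ij}^2/w_i^2$, $\ A=(\sum_iw_iA_i)^2$ | branch and average Simpson indices |
| $h=\max_iw_i$ | largest branch mass |

Theorem B.3 of [1] compares $P$ with $Q$, while Theorem B.2 there compares $P$ with $Q^c$. Since $P$ is supported on valid branches, for $Z>0$ we have

$$\mathsf{KL}[P\|Q^c]=\mathsf{KL}[P\|Q]+\ln R\le \mathsf{KL}[P\|Q].\tag{1}$$

A lower bound for $Q^c$ therefore covers both. We set both divergences to zero when $Z=0$.

**Asymptotics.** Limits are taken as $k\to\infty$, and $n$, $p$, and the weights may depend on $k$. We write $D\gtrsim a$ if $\Pr[D\ge(1-\varepsilon)a]\to1$ for every fixed $\varepsilon>0$. A quantity is $o_P(a)$ if its ratio to $a$ tends to zero in probability, and $O_P(a)$ if that ratio is bounded in probability.

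The hypothesis of [1] is Lyapunov's condition in every branch. Because the number of branches grows, we read it uniformly: for some fixed $\delta>0$,

$$\max_iL_i\to0,\qquad L_i=\frac{pq^{2+2\delta}+p^{2+2\delta}q}{\big(pq\sum_jw_{ij}^2\big)^{1+\delta}}\sum_jw_{ij}^{2+2\delta}.\tag{2}$$

## 4 Theoretical analysis

This section presents the results and the idea behind them. Formal statements and full proofs are in the appendices.

### 4.1 The mismatch is a sum over branches

**An exact identity.** Let $X_i=S_i/(pw_i)$ be the retained mass of branch $i$ relative to its expectation. The $X_i$ are independent, with mean one and variance $\sigma_i^2=qA_i^2/p$. Put $M=\sum_iw_iX_i$, so that $P_i=w_iX_i/M$. With $\varphi(x)=x\ln x-x+1\ge0$,

$$M\cdot\mathsf{KL}[P\|Q]=\sum_iw_iX_i\ln X_i-M\ln M=\sum_iw_i\varphi(X_i)-\varphi(M).\tag{3}$$

**Uniform relevance distribution.** Suppose that all weights are equal, $p\to0$, and a branch retains $np=k^s$ documents on average. Theorem A.3 gives an error $\gtrsim0.5/k^s$ for $s>0$ and $\gtrsim 0.08$ for $s=0$. Both exceed the bound $0.05/k^s$ of [1].

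**General relevance distribution.** Under Eq. 2 and $h\to0$, Theorem A.2 gives

$$\mathsf{KL}[P\|Q]\ \ge\ \mathsf{KL}[P\|Q^c]\ \gtrsim\ \frac{qA}{2p}.\tag{4}$$

The reason is that $M\approx1$ and $\varphi(x)\approx(x-1)^2/2$ near one. The sum in Eq. 3 thus has mean about $\frac12\sum_iw_i\sigma_i^2$, which is at least $\frac12(\sum_iw_i\sigma_i)^2=qA/(2p)$.

### 4.2 Both conditions are needed

**Sampling rate.** The computation in [1] drops the factor $q$, as is natural for sparse sampling. Eq. 4 implies the bound $0.05A/p$ whenever $p\le0.9$. For each fixed $p>0.9$ that bound is false, even with equal weights (Proposition B.1(i)).

**Branch masses.** The proof in [1] replaces sums over branches by their expectations, which presupposes that no branch dominates. The condition $h\to0$ is the weakest possible assumption on the branch masses. Whenever it fails, some weights with those masses satisfy Eq. 2 and violate the conclusion (Proposition B.1(ii)).

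## 5 Limitations

We keep the independent sampling model of [1]. We do not address its separate result on beam search recall, which concerns a different data model.

Our bounds hold with probability tending to one, and we give no rate. The proofs in [1] mention exponentially small failure probabilities. These are not part of the theorem statements, and no such rate holds in general (Remark B.2).

## 6 Conclusion

The error caused by corpus constraints can be read directly from the variances of the branch masses. This removes normal approximation, exponential concentration, and total variation from the proof. For sparse sampling, it also raises the constant from $0.05$ to the optimal $0.5$. Highly concentrated relevance distributions, for which Eq. 2 fails, are a natural next case.

# Appendix

## A Lower bound of KL divergence

For $t>0$, define the truncated square $\psi_t(y)=\min\{y^2,\,2t|y|\}$.

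**Lemma A.1 (Truncated second moment).** *Let $Y=\sum_jb_j(\xi_j-p)$, where $b_j\ge0$ and the $\xi_j$ are independent $\mathsf{Bernoulli}(p)$ variables. For every $t>0$,*

$$\mathbb E\,\psi_t(Y)\ge v(t)\Pr[|Y|\le t],\qquad\text{where } v(t)=pq\sum_{j:\,b_j\le t}b_j^2 .$$

*Proof.* Let $f(y)$ be $y$ clipped to $[-2t,2t]$, so that $\psi_t(y)=yf(y)$. Let $D_j\ge0$ be the increase in $f(Y)$ when $\xi_j$ is changed from $0$ to $1$ with the other variables fixed. Averaging over $\xi_j$ gives $\mathbb E[(\xi_j-p)f(Y)]=pq\,\mathbb ED_j$. Hence

$$\mathbb E\,\psi_t(Y)=pq\sum_jb_j\,\mathbb ED_j.$$

If $b_j\le t$ and $|Y|\le t$, neither of the two values is clipped, so $D_j=b_j$. ∎

**Theorem A.2 (General relevance distribution).** *If Eq. 2 holds and $h\to0$, then Eq. 4 holds. In particular, if $p\le0.9$, both divergences are $\gtrsim0.05A/p$.*

*Proof.* With $X_i$, $\sigma_i$, and $M$ as in Section 4.1, write

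$$X_i=1+\sigma_iY_i,\qquad Y_i=\sum_jb_{ij}(\xi_{ij}-p),\qquad b_{ij}=\frac{w_{ij}}{pw_i\sigma_i}.$$

Then $\mathbb EY_i^2=pq\sum_jb_{ij}^2=1$. Let $v_i$ be the function that Lemma A.1 associates with $Y_i$. For fixed $t>0$,

$$L_i=pq\,(p^{1+2\delta}+q^{1+2\delta})\sum_jb_{ij}^{2+2\delta}\ \ge\ (t/2)^{2\delta}\,(1-v_i(t)),$$

so $v_i(t)\to1$ uniformly in $i$. Also $v_i(t)\le tp\sum_jb_{ij}=t/\sigma_i$. As $t$ is arbitrary, $\sigma_*:=\max_i\sigma_i\to0$.

Take $K=(h+\sigma_*)^{-1/3}$, so that $K\to\infty$, $K^2h\to0$, and $K\sigma_*\to0$. Put $U_i=\psi_K(Y_i)$. We apply Lemma A.1 twice: at $K$, using Chebyshev's inequality, and at a fixed $t>0$, using $\mathbb E\psi_t(Y_i)\le2t$. Uniformly in $i$, for large $k$,

$$1\ge\mathbb EU_i\ge v_i(1)(1-K^{-2})=1-o(1),\qquad \Pr[|Y_i|\le t]\le2t+o(1).\tag{5}$$

Define

$$T=\sum_iw_i\sigma_i^2U_i,\qquad V=\sum_iw_i\sigma_i^2,\qquad\bar\sigma=\sum_iw_i\sigma_i,$$

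and note that $qA/p=\bar\sigma^2\le V\le\sigma_*^2\to0$.

*Step 1: the divergence is at least about $T/2$.* Taylor's formula with $\varphi''(x)=1/x$, and the inequality $\ln x\le x-1$, give

$$\frac{u^2}{2(1+|u|)}\le\varphi(1+u)\le u^2\qquad(u\ge-1).\tag{6}$$

The definition of $U_i$ gives $U_i(1+\sigma_i|Y_i|)\le Y_i^2(1+2K\sigma_*)$. The lower bound in Eq. 6 then yields

$$2\sum_iw_i\varphi(X_i)\ge\frac{T}{1+2K\sigma_*}.$$

The upper bound yields $\mathbb E\varphi(M)\le\operatorname{Var}M=\sum_iw_i^2\sigma_i^2\le hV$. Hence $\varphi(M)=o_P(V)$ and $M=1+o_P(1)$. In particular, $\Pr[Z>0]\to1$.

An invalid branch has $\sigma_iY_i=-1$, and so $\sigma_i^2(Y_i^2-U_i)\ge1-2K\sigma_*\ge\frac12$ for large $k$. Since $U_i\le Y_i^2$ always, $\mathbb E[1-R]\le2\sum_iw_i\sigma_i^2(1-\mathbb EU_i)=o(V)$. Thus $\ln R=o_P(V)$, and Eqs. 1 and 3 give

$$2\,\mathsf{KL}[P\|Q^c]\ge(1-o_P(1))\,T-o_P(V).\tag{7}$$

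*Step 2: $T$ is at least about $\bar\sigma^2$.* Let $c_i=w_i\bar\sigma(2\sigma_i-\bar\sigma)$. Then $c_i\le w_i\sigma_i^2$, because $(\sigma_i-\bar\sigma)^2\ge0$. Moreover,

$$\sum_ic_i=\bar\sigma^2,\qquad\sum_i|c_i|\le3V,\qquad\sum_ic_i^2\le h\bar\sigma^2(4V-3\bar\sigma^2)\le4hV^2.$$

The $U_i$ are independent and nonnegative, with $\mathbb EU_i=1-o(1)$ and $\mathbb EU_i^2\le4K^2$. So $\sum_ic_iU_i$ has mean $\bar\sigma^2+o(V)$ and variance at most $16K^2hV^2=o(V^2)$. By Chebyshev's inequality,

$$T\ge\sum_ic_iU_i=\bar\sigma^2+o_P(V).\tag{8}$$

*Step 3: the errors are negligible compared with $T$.* Fix $t>0$. For large $k$, $|Y_i|>t$ implies $U_i\ge t^2$. If $T<t^2V/2$, the branches with $|Y_i|\le t$ must therefore contribute more than half of the sum $V$. By Markov's inequality and Eq. 5, this has probability at most $4t+o(1)$. As $t$ is arbitrary, $V=O_P(T)$.

Every $o_P(V)$ term is therefore $o_P(T)$. Eqs. 7 and 8 become

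$$2\,\mathsf{KL}[P\|Q^c]\ge(1-o_P(1))\,T\ge(1-o_P(1))\,\bar\sigma^2,$$

which, together with Eq. 1, is Eq. 4. ∎

**Theorem A.3 (Uniform relevance distribution).** *Let all weights be equal, let $p\to0$, and let $np=k^s$ for a fixed $s\ge0$. This includes the setting $n=k^{m-1}$, $0\le s<m-1$ of [1]. Then $\mathsf{KL}[P\|Q^c]\gtrsim0.5/k^s$ if $s>0$, and $\mathsf{KL}[P\|Q^c]\gtrsim0.08$ if $s=0$.*

*Proof.* For $s>0$ we have $h=1/k$, $A=1/n$, and $L_i\le(npq)^{-\delta}\to0$, so Theorem A.2 applies.

For $s=0$, the $X_i$ are independent $\mathsf{Binomial}(n,1/n)$ counts with $n\to\infty$. Let $F_r$ be the fraction of branches with $X_i=r$. By Chebyshev's inequality, $M\to1$ and $F_r\to e^{-1}/r!$ in probability for each fixed $r$. On valid branches, $P_i=X_i/(kM)$ and $Q_i^c=1/(k(1-F_0))$, so

$$\mathsf{KL}[P\|Q^c]=\frac1M\sum_{r\ge2}F_r\,r\ln r+\ln\frac{1-F_0}{M}.$$

Keeping only $r=2,3,4$ gives a lower bound that converges in probability to

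$$e^{-1}\Big(\ln2+\frac{\ln3}{2}+\frac{\ln4}{6}\Big)+\ln(1-e^{-1})>0.542-0.459>0.08.\qquad∎$$

## B Sharpness of the statement

Nothing in this appendix is used in Appendix A.

**Proposition B.1.** *Fix $p\in(0,1)$.*

*(i) With equal weights and $n\to\infty$, the bound $\mathsf{KL}[P\|Q]\gtrsim cA/p$ fails for every $c>q/2$.*

*(ii) For any branch masses with $h\not\to0$, there are weights with these masses that satisfy Eq. 2 and for which this bound fails for every $c>0$.*

*Proof.* Eq. 3 gives $M\cdot\mathsf{KL}[P\|Q]\le\sum_iw_i\varphi(X_i)$. In both examples $\operatorname{Var}M\to0$, so $M=1+o_P(1)$.

(i) From $\ln(1+u)\le u-u^2/2+u^3/3$ we get $\varphi(1+u)\le u^2/2-u^3/6+u^4/3$. For $u=X_i-1$, the binomial moments give $\mathbb Eu^2=q/(np)$, while $\mathbb Eu^3$ and $\mathbb Eu^4$ are $O(n^{-2})$. The nonnegative variable $M\cdot\mathsf{KL}[P\|Q]$ thus has mean at most $(q/2+o(1))/(np)$. Since $A=1/n$, the claimed bound would force this mean to be at least $(c-o(1))/(np)$.

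(ii) Label the branches so that $w_1=h$, and take $n=k^4$. Spread the mass of branch 1 evenly over $k$ documents, and the mass of each other branch evenly over all $n$. Then $L_i\le(kpq)^{-\delta}\to0$ and $A\ge h^2/k$. By Eq. 6 and Markov's inequality,

$$M\cdot\mathsf{KL}[P\|Q]\le\frac{Y_1^2}{pk}+O_P(k^{-4}),\tag{9}$$

where the last term is independent of $Y_1$. Pass to a subsequence with $h\ge h_0>0$. By the de Moivre–Laplace theorem, the standardized binomial $Y_1$ converges in distribution to a standard normal. Hence $\Pr[Y_1^2\le ch_0^2/2]$ has a positive limit. On this event, the divergence is at most $(c/2+o_P(1))A/p$. ∎

**Remark B.2.** Use the construction in (ii) with $w_i=1/k$, $p=1/2$, and $k$ even. The hypotheses of Theorem A.2 hold, and $A\ge k^{-3}$. The event $Y_1=0$ has probability of order $k^{-1/2}$, and conditionally on it Eq. 9 makes the divergence $O_P(k^{-4})$. The failure probability in Theorem A.2 therefore need not be exponentially small.

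## References

[1] S. Wu, Z. Ren, X. Xin, J. Yang, M. Zhang, Z. Chen, M. de Rijke, and P. Ren. 2025. Constrained Auto-Regressive Decoding Constrains Generative Retrieval. In *SIGIR*. arXiv:2504.09935.

[2] N. De Cao, G. Izacard, S. Riedel, and F. Petroni. 2021. Autoregressive Entity Retrieval. In *ICLR*.

[3] Y. Tay et al. 2022. Transformer Memory as a Differentiable Search Index. In *NeurIPS*.

[4] Y. Chen, Z. Wang, Y. Tang, Y. Zhao, M. de Rijke, and Z. Ren. 2026. Closing the Indexing-Decoding Gap in Multimodal Generative Retrieval via Prefix Retention Optimization. arXiv:2606.09241.

[5] H. Yao and H. Zhu. 2026. Where Beam Search Loses Top-Ranked Items: First-Step Coverage in Generative Recommendation. arXiv:2611.01072.

[6] K. Park, J. Wang, T. Berg-Kirkpatrick, N. Polikarpova, and L. D'Antoni. 2024. Grammar-Aligned Decoding. In *NeurIPS*.

[7] S. S. Wilks. 1938. The Large-Sample Distribution of the Likelihood Ratio for Testing Composite Hypotheses. *Annals of Mathematical Statistics* 9, 60–62.

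[8] C. Morris. 1975. Central Limit Theorems for Multinomial Sums. *Annals of Statistics* 3, 165–188.

[9] S.-T. Ho and L. H. Y. Chen. 1978. An $L_p$ Bound for the Remainder in a Combinatorial Central Limit Theorem. *Annals of Probability* 6, 231–249.

[10] L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. 2011. *Normal Approximation by Stein's Method*. Springer.
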